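# How Good is the Goemans-Williamson Algorithm When the Maximum Cut is Stable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Karloff showed that the Goemans-Williamson MAX CUT algorithm has performance ratio exactly $\alpha=0.878\ldots$, using graphs in which many maximum cuts are tied. We ask how decisively one cut must win before the algorithm does better. For every $\gamma\ge1$, we determine its exact performance ratio on weighted graphs that are $\gamma$-stable in the sense of Bilu and Linial. The ratio equals $\alpha$ up to $\gamma^*=1.889\ldots$ and is larger thereafter. It is $1-\Theta(1/\gamma)$ for large $\gamma$, where the earlier guarantee was $1-O(1/\sqrt\gamma)$. We also determine the exact integrality ratio.

Neither ratio is improved by valid constraints on boundedly many vertices or, if Unique Games is hard, by any tractable family of valid constraints. For every $\gamma>\gamma^*$, however, reweighting the objective does improve the performance ratio.

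## 1 Introduction

A graph with nonnegative edge weights is *$\gamma$-stable* if it has a cut that remains a maximum cut whenever each weight is multiplied by a factor between 1 and $\gamma$ [BL]. Every graph is 1-stable. Write $OPT$ for the weight of a maximum cut and $W$ for the weight of the cut found by an algorithm. On a class of graphs, the *performance ratio* is the infimum of $E[W]/OPT$. The *integrality ratio* of a relaxation is the infimum of $OPT$ divided by the value of the relaxation.

Let $\sigma(t)=\sin^2(\pi t/2)$. Goemans and Williamson [GW] proved that their algorithm, **Algorithm GW**, has performance ratio at least
$$\alpha=\min_{0<t\le1}\frac{t}{\sigma(t)}=0.87856\ldots.$$
The minimum is attained only at $t^*=0.7420\ldots$. Karloff [Kar] proved the bound tight. In his graphs $J(m,m/2,b)$, the bad semidefinite optimum is the average of $m$ tied maximum cuts. This is also why it satisfies every valid linear constraint. Those graphs are not $\gamma$-stable for any $\gamma>1$, so one may suspect that the ties are to blame.

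We will see that breaking the ties is not enough, but that winning by a factor of 1.89 is. Put
$$u^*=1-t^*,\qquad \gamma^*=\frac{u^*}{\alpha\sigma(u^*)}=1.889\ldots.$$
For $\gamma>\gamma^*$, let $u_\gamma$ be the solution in $(0,u^*)$ of $u=\alpha\gamma\sigma(u)$. We prove that on $\gamma$-stable graphs the performance ratio of Algorithm GW is exactly
$$R(\gamma)=\begin{cases}\alpha&\text{if }1\le\gamma\le\gamma^*,\\ 1-(1-1/\gamma)\,u_\gamma&\text{if }\gamma>\gamma^*,\end{cases}$$
and the integrality ratio of its relaxation is exactly
$$I(\gamma)=\frac{2}{1+\sqrt{1-\kappa^2}+\kappa\arcsin\kappa},\qquad \kappa=\frac{2}{\pi\alpha\gamma}.$$
At $\gamma=1$ both equal $\alpha$, as shown in [Kar] and [FS] respectively. Unlike $R$, the function $I$ rises as soon as $\gamma$ exceeds 1.

The closest earlier work is that of Bilu and Linial [BL, Section 5.1]. They noted that a $\gamma$-stable cut contains at least a $\gamma/(\gamma+1)$ fraction of the weight, and deduced a ratio of $1-O(1/\sqrt\gamma)$. Their bound exceeds $\alpha$ only when $\gamma>5.43$, and I know of no better earlier guarantee for constant $\gamma$. By comparison, $1-R(\gamma)\sim4/(\pi^2\alpha\gamma)$. Makarychev, Makarychev, and Vijayaraghavan [MMV] proved that the relaxation with triangle inequalities is exact when $\gamma\ge c\sqrt{\log n}\log\log n$. They also used Sparsest Cut to limit exactness at smaller $\gamma$. A fall in the integrality gap under stability was shown for Independent Set in [AABCD].

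We also study additional constraints. Karloff's theorem that valid constraints cannot help is false for $\gamma>1$, since adding all of them makes the algorithm exact. We prove that $R$ and $I$ are unchanged by valid constraints on boundedly many vertices. Assuming that Unique Games is hard, they are unchanged by any tractable family of valid constraints. Bilu and Linial asked whether inequalities expressing stability would improve the ratio. For the natural such inequalities, (3) below, the answer is no.

Changing the objective does help. For $\gamma>\gamma^*$, solving a bounded number of reweighted semidefinite programs gives a ratio arbitrarily close to
$$R^+(\gamma)=1-(1-1/\gamma)\,u^+,$$
where $u^+\in(0,u^*)$ solves $u=\gamma(1-u)\tan^2(\pi u/2)$. We have $R^+(\gamma)>R(\gamma)$ and $1-R^+(\gamma)\sim4/(\pi^2\gamma)$. We do not prove that $R^+$ is the best ratio attainable in polynomial time. Some rounded values follow.

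| $\gamma$ | 1.5 | 3 | 5 | 10 |
|---|---|---|---|---|
| guarantee of [GW, BL] | .879 | .879 | .879 | .886 |
| $R(\gamma)$ | .879 | .895 | .926 | .958 |
| $R^+(\gamma)$ | | .898 | .930 | .962 |
| $I(\gamma)$ | .944 | .986 | .995 | .999 |

### 1.1 A Summary of Algorithm GW and of Stability

Assign a unit vector $v_i$ to each vertex $i$. For an edge $e=\{i,j\}$, let $\pi p_e$ be the angle between $v_i$ and $v_j$, and let
$$y_e=\frac{1-v_i\cdot v_j}{2}=\sigma(p_e).$$
Program (SD) maximizes the *objective* $\sum w_ey_e$. As in [Kar], we assume that it is solved exactly. Algorithm GW splits the optimal vectors by a random hyperplane, which cuts $e$ with probability $p_e$. A linear constraint on the dot products is *valid* if it holds whenever every $v_i$ is $\pm1$.

Define $\bar\sigma(t)=t/\alpha$ on $[0,t^*]$ and $\bar\sigma(t)=\sigma(t)$ on $[t^*,1]$. The line $t/\alpha$ lies above $\sigma$ and is tangent to it at $t^*$, and $\sigma$ is strictly concave on $[1/2,1]$. Hence $\bar\sigma$ is concave and strictly increasing. Also $\bar\sigma\ge\sigma$, with equality exactly on $\{0\}\cup[t^*,1]$. We often use $\sigma(1-t)=1-\sigma(t)$.

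Fix a cut. Let $C$ be the set of edges it cuts and $D$ the set of remaining edges. For a vertex set $S$, let $C(S)$ and $D(S)$ be the weights of the edges of $C$ and of $D$ that cross $S$. Moving the vertices of $S$ to their opposite sides loses $C(S)$ and gains $D(S)$, and every cut arises in this way. So the cut witnesses $\gamma$-stability if and only if
$$C(S)\ge\gamma D(S)\quad\text{for all }S.\tag{1}$$
One often requires the maximum cut to remain unique as well. Our guarantees do not need this. In our bad graphs, (1) is strict whenever an edge crosses $S$, so the maximum cut does remain unique as a set of edges.

## 2 Bounds on the Two Ratios

Consider a $\gamma$-stable graph, scaled so that $OPT=w(C)=1$, and any system of unit vectors. Set
$$u=\sum_{e\in C}w_e(1-p_e),\qquad z=\sum_{e\in D}w_ep_e.$$

**Lemma 1.** We have $E[W]=1-u+z$ and $u\ge\gamma z$. The objective is at most $\bar\sigma(1-u)+z/\alpha$.

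**Proof.** Let $S$ be the set of vertices on which the random cut and the stable cut differ. Then $u=E[C(S)]$ and $z=E[D(S)]$, so the first two claims follow from (1) and the discussion preceding it. For the third, apply Jensen's inequality to $\bar\sigma$ on $C$, and use $\sigma(p)\le p/\alpha$ on $D$. ■

**Theorem 2.** In a $\gamma$-stable graph, every system of unit vectors has objective at most $OPT/I(\gamma)$. If its objective is at least $OPT$, then $E[W]\ge R(\gamma)\,OPT$.

**Proof.** Let $g(u)=1-\bar\sigma(1-u)$. This function is convex, equals $\sigma$ on $[0,u^*]$, and has slope $1/\alpha$ on $[u^*,1]$. By Lemma 1, the objective is at most $1-g(u)+u/(\alpha\gamma)$. This concave function has derivative zero at $u=(\arcsin\kappa)/\pi\in(0,u^*]$. Substituting shows that its maximum is
$$\max_{0<u\le u^*}\left[1-\sigma(u)+\frac{u}{\alpha\gamma}\right]=\frac1{I(\gamma)}.\tag{2}$$

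Now suppose that the objective is at least 1. For $\gamma\le\gamma^*$, the claim follows from $p_e\ge\alpha y_e$. For $\gamma>\gamma^*$, Lemma 1 gives
$$\alpha g(u)\le z\le u/\gamma.$$
Since $g(u)/u$ is strictly increasing, $u\le u_\gamma$. Since $1-u+\alpha g(u)$ is nonincreasing,
$$E[W]\ge1-u+\alpha g(u)\ge1-u_\gamma+\alpha\sigma(u_\gamma)=R(\gamma).\ ■$$

We next build graphs on which Lemma 1 loses nothing. From here through Theorem 9, $u$ and $z$ are fixed numbers with
$$0<u\le u^*,\qquad \alpha\sigma(u)<z<u/\gamma.$$
Put $d=z/t^*<1$ and
$$\lambda=\sigma(1-u)+d\,\sigma(t^*)=1-\sigma(u)+z/\alpha>1.$$

A *unique game* is a probability distribution on triples $(a,b,\phi)$. Here $a\in A$ and $b\in B$ are vertices of the game, and $\phi$ permutes the label set $[q]$. A labeling $L$ satisfies the triple if $L(a)=\phi(L(b))$. The *value* of the game is the largest probability with which a labeling satisfies a random triple.

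Let $X=B\times\{\pm1\}^q$. For $0<t<1$, define a distribution $P_t$ on $X\times X$ as in [KKMO]:

1. Choose $a$ from its marginal distribution. Given $a$, choose triples $(a,b,\phi)$ and $(a,b',\phi')$ independently.
2. Choose $\omega\in\{\pm1\}^q$ uniformly. Obtain $\omega'$ by negating each coordinate independently with probability $\sigma(t)$.
3. Output $i=(b,\omega\circ\phi)$ and $j=(b',\omega'\circ\phi')$.

This distribution is symmetric, and its marginal $\mu$ does not depend on $t$. For a function $f$ on $X$, let $f_a(\omega)=E[f(b,\omega\circ\phi)\mid a]$. Fourier expansion gives
$$E_{P_t}[f(i)h(j)]=E_a\sum_{T\subseteq[q]}(\cos\pi t)^{|T|}\,\hat f_a(T)\hat h_a(T).\tag{$*$}$$
By Jensen's inequality, $E_a\sum_T\hat f_a(T)^2\le E_\mu f^2$. Both facts extend to vector-valued functions, with dot products.

Our graph $G$ has two *layers*, $X\times\{+\}$ and $X\times\{-\}$, and two kinds of edges.

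- The edges of $C$ join $(i,+)$ to $(j,-)$. They are weighted according to $P_{1-u}$ and have total weight 1.
- The edges of $D$ lie within the layers. They are weighted according to $P_{t^*}$ and have total weight $d/2$ in each layer.

Loops are never cut and can be discarded at the end. The cut between the layers will be the stable one, yet the optimal vectors will hardly distinguish the two layers.

We use games of value at most $\eta$. The notation $o(1)$ denotes a quantity that tends to 0 with $\eta$, uniformly over such games and over all cuts and vectors considered. For $f:X\to\{\pm1\}$, let $N_f(t)=\Pr_{P_t}[f(i)\ne f(j)]$.

**Lemma 3.** If the game has value at most $\eta$, then every $f:X\to\{\pm1\}$ satisfies

(a) $N_f(t)\le t+o(1)$ for $t\in\{1-u,\,t^*\}$;

(b) $N_f(u)\ge(u/t^*)N_f(t^*)-o(1)$.

The proof is postponed to the end of the section.

**Lemma 4.** If the game has value at most $\eta$, then $C(S)\ge(u/z)D(S)-o(1)$ for every vertex set $S$ of $G$.

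**Proof.** Let $f$ and $h$ be the $\pm1$ indicators of $S$ on the two layers, and let $\rho=\cos\pi u>0$. For every $a$ and $T$,
$$(-\rho)^{|T|}\hat f_a(T)\hat h_a(T)\le\tfrac12\rho^{|T|}\big(\hat f_a(T)^2+\hat h_a(T)^2\big).$$
By $(*)$, it follows that $C(S)\ge\frac12(N_f(u)+N_h(u))$. Also $D(S)=\frac d2(N_f(t^*)+N_h(t^*))$. Apply Lemma 3(b), recalling that $dt^*=z$. ■

An additive error says nothing about small sets $S$. The next lemma removes it.

**Lemma 5.** Suppose that $C(S)\ge\gamma_2D(S)-\epsilon$ for all $S$, and let $0<\gamma_1<\gamma_2$. One can delete edges of $D$ of total weight at most $2\epsilon/(\gamma_2-\gamma_1)$ so that afterward $C(S)\ge\gamma_1D(S)$ for all $S$.

**Proof.** As long as some set violates the desired inequality, delete the remaining edges of $D$ that cross it. This process stops, having used sets $S_1,\ldots,S_r$. Let $c_0$ and $d_0$ be the original weights of the edges of $C$ and $D$ that cross at least one of these sets. Then $d_0$ is the deleted weight, and $c_0\le\sum_lC(S_l)\le\gamma_1d_0$.

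Let $S$ be the symmetric difference of a uniformly random subfamily of the $S_l$. An edge that crosses some $S_l$ crosses $S$ with probability $1/2$, and no other edge crosses $S$. Averaging the hypothesis gives $c_0/2\ge\gamma_2d_0/2-\epsilon$. Hence $(\gamma_2-\gamma_1)d_0\le2\epsilon$. ■

Deleting edges moves the semidefinite optimum, so we must control all nearly optimal vectors.

**Lemma 6.** There is a $\Delta>0$, depending only on $u$ and $z$, with the following property. If the game has value at most $\eta$, and a system of unit vectors has objective at least $\lambda-\epsilon$ in $G$, then
$$E[W]\le1-u+z+2\sqrt{\epsilon/\Delta}+o(1).$$

**Proof.** Write $v_{(i,\pm)}=s_i\pm m_i$, so that $\|s_i\|^2+\|m_i\|^2=1$. Let $\xi=E_\mu\|m_i\|^2$. The mixed terms in the objective cancel by symmetry, leaving
$$\frac{1+d}2-\frac12E_{P_{1-u}}[s_i\cdot s_j-m_i\cdot m_j]-\frac d2E_{P_{t^*}}[s_i\cdot s_j+m_i\cdot m_j].$$
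Put $\rho=\cos\pi u$ and $\rho_0=\cos\pi u^*$, so that $0<\rho_0\le\rho<1$. Expand by $(*)$. Apart from the factor $1/2$, a squared Fourier coefficient of $s$ at level $k$ is multiplied by
$$-(-\rho)^k-d(-\rho_0)^k\le\rho+d\rho_0.$$
One of $m$ is multiplied by $(-\rho)^k-d(-\rho_0)^k$. This equals $1-d$ for $k=0$, is negative for odd $k$, and is at most $\rho$ for even $k\ge2$. So the objective is at most
$$\frac{1+d}2+\frac{(\rho+d\rho_0)(1-\xi)+\max(1-d,\rho)\,\xi}2=\lambda-\Delta\xi,$$
where $\Delta=\min(\lambda-1,\ d\rho_0/2)>0$. Thus $\xi\le\epsilon/\Delta$.

Since $\theta/\pi\le\sin(\theta/2)$ on $[0,\pi]$, a random hyperplane separates $(i,+)$ from $(i,-)$ with probability at most $\|m_i\|$. Modify its cut by copying the $+$ layer onto the $-$ layer. The expected change in weight is at most $(1+d)E_\mu\|m_i\|\le2\sqrt\xi$. By Lemma 3(a), the modified cut has weight at most $1-u+dt^*+o(1)$. ■

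We turn to additional constraints. A family of valid constraints specifies, for each number of vertices, a set of constraints that does not depend on the weights. Call it *tractable* if, for each fixed $\epsilon>0$, the value of the augmented program can be estimated in polynomial time to within $\epsilon$ times the total weight.

On a $\gamma$-stable graph one may also impose the **stability constraints**
$$\sum_{e\text{ crosses }S}w_ey_e\ \ge\ \gamma\sum_{e\text{ crosses }S}w_e(1-y_e)\qquad\text{for all }S.\tag{3}$$
They need not hold for every cut, but the stable cut satisfies them by (1).

We treat two cases.

**(A)** We add any family of valid constraints, each involving at most $k$ vertices for a fixed $k$, with or without (3). This includes (SD) itself, and (SD) with the triangle inequalities (the FGW constraints of [Kar]).

**(B)** We add a tractable family of valid constraints, and assume that Unique Games is hard. The assumption means that for each $\eta>0$ there is a $q$ for which no polynomial-time algorithm distinguishes games of value at least $1-\eta$ from games of value at most $\eta$. It follows from P $\ne$ NP and Khot's Unique Games Conjecture [Khot], of which a proof appears in the preprint [OAI].

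Case (A) rests on a theorem of Raghavendra and Steurer [RS]; see also [BGHMRS, Theorem 3]. Our bipartite form follows by taking a double cover, which changes $\eta$ by a constant factor.

**Theorem 7 [RS].** For every $k$ and $\eta>0$, there is a unique game of value at most $\eta$ with the following data. There is a vector $U_{b,c}$ for each vertex $b\in A\cup B$ and label $c$. Each set of at most $k$ vertices has a distribution on its labelings such that, for all $b,b'$ in the set,
$$U_{b,c}\cdot U_{b',c'}=\Pr[L(b)=c,\ L(b')=c'].$$
Under these distributions, a random triple is satisfied with probability at least $1-\eta$.

Given vectors on $G$, call an edge *typical* if it lies in $C$ and has $1-y_e\le0.3/\gamma$, or lies in $D$ and has $1-y_e\le0.4$.

**Lemma 8.** In both cases, for every $\eta>0$ there is a game of value at most $\eta$ such that $G$ has unit vectors of objective at least $\lambda-3\eta$ satisfying the added valid constraints. In case (A), they can be chosen so that the edges that are not typical have weight $o(1)$.

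**Proof.** In case (A), assume $k\ge3$ and take the game of Theorem 7. Give both copies of $(b,\omega)$ the vector $\sum_c\omega_cU_{b,c}$. The dot products among any $k$ of these vectors are the expected products of the signs $\omega_{L(b)}$ under one local distribution. So the vectors have unit length and, by Karloff's averaging argument, satisfy every valid constraint on $k$ vertices.

Let $t\in\{1-u,t^*\}$. Under $P_t$, the mean dot product is $\cos\pi t$ times the probability that $\phi(L(b))=\phi'(L(b'))$. Using the local distribution on $\{a,b,b'\}$, we see that this probability is at least $1-2\eta$. So the mean of $y_e$ under $P_t$ is within $\eta$ of $\sigma(t)$, and the objective is at least $\lambda-2\eta$.

Every hyperplane treats the two layers alike. By Lemma 3(a), the mean of $p_e$ under $P_t$ is therefore at most $t+o(1)$. Let $p$ have any limiting distribution of $p_e$ along a sequence $\eta\to0$. Then
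$$\sigma(t)=E\,\sigma(p)\le E\,\bar\sigma(p)\le\bar\sigma(Ep)\le\bar\sigma(t)=\sigma(t).$$
Equality holds throughout. Hence $Ep=t$, the support of $p$ lies in $\{0\}\cup[t^*,1]$, and $\bar\sigma$ is affine on the interval spanned by that support. The support is thus a single point or $\{0,t^*\}$. The latter would give $Ep<t^*\le t$. So $p_e\to t$ in probability. The resulting limits of $1-y_e$ are
$$\sigma(u)<\frac{u^*}{\alpha\gamma}<\frac{0.3}\gamma\ \text{ on }C,\qquad\sigma(u^*)<0.4\ \text{ on }D.$$
This proves the claim about typical edges.

In case (B), suppose that a labeling $L$ satisfies a random triple with probability at least $1-\eta$. Put both copies of $(b,\omega)$ on side $\omega_{L(b)}$. By the calculation above, this cut has weight at least $\lambda-2\eta$, and it satisfies all valid constraints. For fixed $q$, the graph $G$ can be built in polynomial time, with its weights rounded as finely as needed. If every game of value at most $\eta$ gave an augmented program of value less than $\lambda-3\eta$, then estimating this value would distinguish the two kinds of games. That contradicts the assumption. ■

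**Theorem 9.** Let $\gamma\ge1$. In each of cases (A) and (B), the performance ratio on $\gamma$-stable graphs is exactly $R(\gamma)$, whichever optimal solution is rounded. The integrality ratio is exactly $I(\gamma)$.

**Proof.** The stable cut is feasible, so Theorem 2 gives both lower bounds.

For the upper bounds, take $G$ and its vectors from Lemma 8. In case (A), first delete the edges that are not typical. The conclusion of Lemma 4 survives this deletion. In both cases, fix $\gamma_1$ with $\gamma<\gamma_1<u/z$, and apply Lemma 5 with $\gamma_2=u/z$. The resulting graph $G'$ has the same vertices as $G$ and has lost weight $o(1)$. It is $\gamma_1$-stable, and its maximum cut is the cut between the layers, of weight $1-o(1)$.

The vectors still satisfy the valid constraints. In case (A) they satisfy (3) as well. Indeed, $y_e-\gamma(1-y_e)$ is at least $0.4$ on a typical edge of $C$ and at least $-0.4\gamma$ on a typical edge of $D$. Its weighted sum across $S$ in $G'$ is therefore at least $0.4\,(C(S)-\gamma D(S))\ge0$.

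So the augmented program for $G'$ has value at least $\lambda-o(1)$. Each of its optimal solutions has at least that objective in $G$, and no cut weighs more in $G'$ than in $G$. By Lemma 6, each of them gives $E[W]\le1-u+z+o(1)$ in $G'$.

Letting $\eta\to0$, the performance ratio is at most $1-u+z$ and the integrality ratio is at most $1/\lambda$. It remains to choose $u$ and $z$.

For the performance ratio, let $z$ decrease to $\alpha\sigma(u)$. Then let $u$ increase to $u_\gamma$ if $\gamma>\gamma^*$, and to $u^*$ otherwise. The limit is $R(\gamma)$; in the second case, use $1-u^*+\alpha\sigma(u^*)=\alpha$.

For the integrality ratio, take the $u$ that attains the maximum in (2). That maximum exceeds 1, so $\alpha\sigma(u)<u/\gamma$. As $z$ increases to $u/\gamma$, we get $\lambda\to1/I(\gamma)$. ■

When $\gamma>\gamma^*$, the bad vectors put the edges of $C$ and of $D$ at different angles, and Algorithm GW ignores the difference. We now make use of it. Let $\psi(p)=p/\bar\sigma(p)$, with $\psi(0)=\alpha$.

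**Algorithm Reweight.** Start with an optimal solution of (SD). Repeat $M$ times: replace the current solution by an optimal solution for the weights $w_e\psi(p_e)$. Here $w_e$ is the original weight and $p_e$ comes from the current solution. Among all solutions found, take the one with the largest $\sum w_ep_e$, and round it by a random hyperplane.

The algorithm does not need to know $\gamma$.

**Theorem 10.** For each $\gamma>\gamma^*$, Algorithm Reweight has performance ratio at least $R^+(\gamma)-O_\gamma(1/M)$ on $\gamma$-stable graphs. Moreover, $R^+(\gamma)>R(\gamma)$.

**Proof.** The function $\psi$ is constant on $[0,t^*]$ and has derivative zero at $t^*$. For $x=\pi p/2\ge\pi t^*/2>1$,
$$(x\csc^2x)''=2\csc^2x\,\big[x(1+3\cot^2x)-2\cot x\big]>0.$$
So $\psi$ is convex and nondecreasing, with $\psi(1)=\psi'(1)=1$. Define $\Psi$ on $[0,1]$ by $\Psi(0)=0$ and $\Psi'(\sigma(p))=\psi(p)$. Then $\Psi$ is convex and takes values in $[0,1]$.

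Scale so that $OPT=1$. The total weight is at most 2, so the potential $\sum w_e\Psi(y_e)$ lies in $[0,2]$. In some round it increases by at most $2/M$. Let $p,y$ describe the solution before that round, and $y'$ the solution after it. Convexity of $\Psi$ gives
$$\sum w_e\psi(p_e)(y'_e-y_e)\le2/M.$$
For the new weights, $y'$ is at least as good as the stable cut. Also $p_e\ge\psi(p_e)y_e$. With $u$ as in Lemma 1, rounding the earlier solution therefore gives
$$E[W]\ge\sum_ew_e\psi(p_e)y_e\ge\sum_{e\in C}w_e\psi(p_e)-\frac2M\ge\psi(1-u)-\frac2M.\tag{4}$$
The last step is Jensen's inequality. By Lemma 1, the same solution has $E[W]\le1-u+u/\gamma$. Hence
$$H(u):=\psi(1-u)-(1-u)-u/\gamma\le2/M.$$

The function $H$ is convex on $[0,1]$, with $H(0)=0$ and $H'(0)=-1/\gamma$. On $[0,u^*]$,
$$H(u)=\psi(1-u)\sigma(u)-u/\gamma=(1-u)\tan^2(\pi u/2)-u/\gamma.$$
Since $\psi(1-u_\gamma)>\alpha$, we have $H(u_\gamma)>0$. So $H$ has exactly one positive zero, namely $u^+$, and $u^+<u_\gamma$. This proves $R^+(\gamma)>R(\gamma)$.

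Convexity also gives $H'(u^+)>0$, so $u\le u^++O_\gamma(1/M)$. Substitute this in (4), using that $\psi$ is nondecreasing and 1-Lipschitz and that $\psi(1-u^+)=R^+(\gamma)$. ■

We still owe the proof of Lemma 3. For $F:\{\pm1\}^q\to[-1,1]$, write
$$n_F(t)=\frac12\Big(1-\sum_T(\cos\pi t)^{|T|}\hat F(T)^2\Big),\qquad \mathrm{Inf}^K_c(F)=\sum_{T\ni c,\ |T|\le K}\hat F(T)^2.$$
Let $Z,Z'$ be standard normal variables with correlation $\cos\pi t$. For $\tau\in[-\infty,\infty]$, let $Q_\tau(t)$ be the probability that they lie on opposite sides of $\tau$. We use the Majority is Stablest theorem [MOO], in a two-sided form contained in [DMR, Theorem 3.1].

**Theorem 11 [MOO, DMR].** For each $t\in(0,1)$ and $\epsilon>0$, there are $K$ and $\delta>0$ such that the following holds for every $q$. Suppose that $F:\{\pm1\}^q\to[-1,1]$ has $\mathrm{Inf}^K_c(F)\le\delta$ for all $c$. Choose $\tau$ so that $\mathrm{sgn}(Z-\tau)$ has the same mean as $F$. Then $n_F(t)\ge Q_\tau(t)-\epsilon$ if $t\le1/2$, and $n_F(t)\le Q_\tau(t)+\epsilon$ if $t\ge1/2$.

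**Proof of Lemma 3.** The derivative of the bivariate normal distribution function with respect to the correlation is the bivariate density. Consequently
$$Q_\tau(t)=\int_0^t\exp\Big(-\frac{\tau^2}{1+\cos\pi s}\Big)\,ds.$$
The integrand is at most 1 and is nonincreasing. So $Q_\tau(t)\le t$, and $Q_\tau(t)/t$ is nonincreasing.

Fix $\epsilon>0$, and choose $K$ and $\delta$ that serve in Theorem 11 for $t=u$, $t^*$, and $1-u$. Call $a$ *bad* if $\mathrm{Inf}^K_c(f_a)>\delta$ for some $c$. If $a$ is not bad, then $n_{f_a}(t)\le t+\epsilon$ for $t\in\{1-u,t^*\}$, and
$$n_{f_a}(u)\ge Q_\tau(u)-\epsilon\ge\frac u{t^*}Q_\tau(t^*)-\epsilon\ge\frac u{t^*}n_{f_a}(t^*)-2\epsilon.$$

The decoding argument of [KKMO] shows that bad vertices are rare. Label each bad $a$ by a coordinate $c$ that makes it bad. Label each $b$ at random from the coordinates at which $f(b,\cdot)$ has influence at least $\delta/2$. There are at most $2K/\delta$ such coordinates. Label all remaining vertices arbitrarily.

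Influences are convex in the function and at most 1. So, given a bad $a$, the coordinate $\phi^{-1}(c)$ is among the candidates for $b$ with probability at least $\delta/2$. The game therefore has value at least $\Pr[a\text{ is bad}]\cdot\delta^2/(4K)$. It follows that $\Pr[a\text{ is bad}]\le4K\eta/\delta^2$.

By $(*)$, $N_f(t)=E_a\,n_{f_a}(t)$, and each $n_{f_a}(t)$ lies in $[0,1]$. Both (a) and (b) thus hold with error at most $2\epsilon+4K\eta/\delta^2$. Since $\epsilon$ was arbitrary, the error is $o(1)$. ■

Our graphs hide the stable cut from the relaxation, but an algorithm that notices the two layers will find it. Hiding it from every efficient algorithm seems to require hard unique games with essentially one good labeling.

**Conjecture 12.** Unless NP = RP, no randomized polynomial-time algorithm has a performance ratio on $\gamma$-stable graphs greater than $\alpha$ when $\gamma\le\gamma^*$, or greater than $R^+(\gamma)$ when $\gamma>\gamma^*$.

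## 3 Acknowledgments

Several devices used here are borrowed. Encoding condition (1) in a graph with two layers comes from the reduction from Sparsest Cut in [MMV]. The distributions $P_t$ and their decoding are from [KKMO], and their use with gap instances follows [KV] and [RS]. Combining sparse cuts by a random symmetric difference is a standard step in work on Sparsest Cut, as in [KV]. The envelope $\bar\sigma$ is implicit in the analysis of large cuts in [GW]. Algorithm Reweight applies the standard method of maximizing a convex function by repeated linearization.
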